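# Quenching Sparse Bayesian Learning with Too Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additional measurements are expected to make sparse recovery easier. We show that for the EM algorithm of sparse Bayesian learning they eventually make it harder, and we determine by how much. Take $N$ unknowns and $N-d$ noiseless Gaussian measurements, with $d$ anywhere between $1$ and a small constant fraction of $N$. The recovery threshold on a prescribed support is then of exact order $\sqrt{Nd}$. Below it, EM recovers every vector on the support from a diffuse start, at a linear rate. Above it, there is a vector on which EM converges to a dense wrong answer with vanishing posterior variance. Basis pursuit tolerates order $N$ nonzeros throughout this range. The cause is that the posterior variance, which smooths the objective, shrinks faster as measurements are added. Multiplying that variance by $T$ moves the threshold to exact order $\sqrt{TNd}$. Applied to robust regression, this identifies how many outliers the learned precisions withstand, and gives a one-parameter correction that withstands a constant fraction.

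## 1 Introduction

In convex sparse recovery, an extra measurement never hurts. If $x$ is the unique solution of smallest $\ell_1$ norm to a linear system, it remains so when a row is added, because the feasible set only shrinks.

Sparse Bayesian learning (SBL) replaces the convex program by inference (Tipping, 2001). Each coefficient receives a Gaussian prior with its own variance, and the variances are fitted by expectation maximization (EM). Without noise, the global optimum of the marginal likelihood is the sparsest solution (Wipf and Rao, 2004). Experiments suggest that SBL outperforms basis pursuit even on the signals thought to be least favorable to it (Wipf and Rao, 2005). The objective is not convex, however, so its global optimum says little about where EM goes. Yee and Atchadé (2015) analyzed the method for orthogonal designs and asked which other designs admit guarantees.

Our question is therefore about the algorithm itself: *how many nonzeros can EM recover, and is it at least as many as basis pursuit can?* We answer it for $N-d$ Gaussian measurements with $1\le d\le \varphi_0N$, where $\varphi_0$ is an absolute constant. This is the regime of error correction, and of robust regression with $N$ samples and $d$ covariates.

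The cooling of a metal is a useful picture. The *iteration* (Section 2) is a reweighted least-squares scheme that sets its own cooling schedule, and the *design* (Section 3) determines the speed. With few nonzeros the error keeps pace, and the result is an *anneal* (Section 4). With more, the error can fall behind and the fit freezes in the wrong place, which is a *quench* (Section 5).

There are three results.

1. On a prescribed support of size at most $c\sqrt{Nd}$, EM recovers every vector from a diffuse start. It does so on all supports simultaneously up to size $c\sqrt{Nd}/\log(N/d)$ (Theorem 1).
2. On a prescribed support of size $C\sqrt{Nd}$, EM fails on some vector, which can be taken arbitrarily small relative to the initial prior (Theorem 2). Hence recovery is not monotone in the number of measurements, and the usual restricted isometry conditions do not guarantee it.
3. Both theorems hold for EM tempered by a factor $T$, with $\sqrt{TNd}$ in place of $\sqrt{Nd}$. Taking $T$ of order $N/d$ restores recovery of order $N$ nonzeros (Section 6).

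## 2 The Iteration

We observe $Ax$, where $x\in\mathbb R^N$ and $A\in\mathbb R^{(N-d)\times N}$ has independent standard Gaussian entries. Let $\Gamma_t$ be the diagonal matrix of prior variances, starting from $\Gamma_0=\gamma_0I$. The iteration is

$$
\begin{aligned}
\mu_t&=\Gamma_tA^\top(A\Gamma_tA^\top)^{-1}Ax,\\
\Sigma_t&=\Gamma_t-\Gamma_tA^\top(A\Gamma_tA^\top)^{-1}A\Gamma_t,\\
(\Gamma_{t+1})_{ii}&=\mu_{t,i}^2+T\,(\Sigma_t)_{ii}.
\end{aligned}\tag{1}
$$

For $T=1$ this is the noiseless EM algorithm of Wipf and Rao (2004). For $T>1$ the posterior density is raised to the power $1/T$ in the E-step, as in Ueda and Nakano (1998).

### 2.1 From measurements to a regression

The pair $(\mu_t,\Sigma_t)$ is the mean and covariance of $\mathcal N(0,\Gamma_t)$ conditioned on the affine space $x+\ker A$. Only the kernel of $A$ matters, and it is uniformly distributed. We may therefore take it to be the column space of $X\in\mathbb R^{N\times d}$ with independent rows $g_i\sim\mathcal N(0,I_d)$. Parametrizing the affine space as $x-X\theta$ gives

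$$
\mu_t=x-X\theta_t,\qquad T\Sigma_t=XP_tX^\top,\tag{2}
$$

where $\theta_t=(X^\top\Gamma_t^{-1}X)^{-1}X^\top\Gamma_t^{-1}x$ and $P_t=T(X^\top\Gamma_t^{-1}X)^{-1}$. We call $\theta_t$ the *fit*. Recovery means $\theta_t\to0$.

### 2.2 One step

Normalize the rows by setting $u_i=\sqrt d\,g_i/|g_i|$ and $z_i=\sqrt d\,x_i/|g_i|$. The normalizing factors cancel in (1), and one step $(\theta,P)\mapsto(\theta',P')$ reads

$$
\begin{gathered}
\rho_i=z_i-u_i\cdot\theta,\qquad \alpha_i=\frac1{\rho_i^2+u_i^\top Pu_i},\qquad M=\sum_i\alpha_iu_iu_i^\top,\\
\theta'=M^{-1}\sum_i\alpha_iz_iu_i,\qquad P'=TM^{-1}.
\end{gathered}\tag{3}
$$

A prime always denotes the value after one step. For a set of rows $G$, write $M_G=\sum_{i\in G}\alpha_iu_iu_i^\top$ and $f_G=\sum_{i\in G}\alpha_i\rho_iu_i$. The parameters of the problem are

$$
D=Td,\qquad \varphi=D/N,\qquad \ell=\log(1/\varphi),\qquad k_\star=\sqrt{ND}=N\sqrt\varphi .
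$$

We measure $P$ by $\tau=\operatorname{tr}P$ and $\lambda=d\,\lambda_{\min}(P)$. Then

$$
\lambda\le\tau,\qquad \alpha_i\le\frac1{\rho_i^2+\lambda},\qquad \lambda'=\frac D{\|M\|},\qquad \tau'\le\frac D{\lambda_{\min}(M)}.\tag{4}
$$

Throughout, $T\ge1$ and $\varphi\le\varphi_0$, where $\varphi_0$ is a small absolute constant chosen after all others. In particular, each power of $\ell$ that occurs is negligible against each negative power of $\varphi$ that occurs. The letters $c,C$ denote positive absolute constants that may change between lines. Numbered constants are fixed.

## 3 The Design

The weights in (3) depend on $X$ in a complicated way, so we need estimates that hold for all states at once. Attach to the rows independent variables $\xi_i$, uniform on $[-1,1]$ and independent of $X$. They are used only to build the signal in Section 5.

**Definition 1 (Regular block).** A set $G\subset[N]$ of size $n\ge N\varphi^{2/3}$ is *regular* if, for all unit vectors $v$, all $w\in\mathbb R^d$, all $s>0$ and all nonempty $B\subset G$,

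$$
\sum_{i\in B}\big[(u_i\cdot v)^2+(g_i\cdot v)^2\big]\le C_0\Big(|B|\log\frac{en}{|B|}+D\ell\Big),\tag{R1}
$$

$$
\#\{i\in G:|u_i\cdot v|\le s\}+\#\{i\in G:|\xi_i+u_i\cdot w|\le s\}\le C_0(sn+D\ell).\tag{R2}
$$

The *design* is regular if every set of at least $N/2$ rows is regular and $\frac N4I\preceq X^\top X\preceq4NI$.

**Lemma 1.** For a suitable $C_0$ the following holds. Fix at most $\ell^4$ blocks, each of size at least $N\varphi^{2/3}$. With probability at least $1-\varphi^D$, the design and all these blocks are regular.

Note that $\varphi^D\le1/N$. From here on the design is assumed regular, and every argument is deterministic. The next lemma controls the matrix $M$.

**Lemma 2.** Let $G$ be regular, of size $n$.

(a) We have $\sum_Gu_i^\top Qu_i\le Cn\operatorname{tr}Q$ for all $Q\succeq0$. If positive weights satisfy $\sum_G1/\alpha_i\le nE$, then $\sum_G\alpha_iu_iu_i^\top\succeq c(n/E)I$.

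(b) If $Q\succeq(\lambda/d)I$ with $\lambda>0$, then

$$
\Big\|\sum_{i\in G}\frac{u_iu_i^\top}{u_i^\top Qu_i}\Big\|\le\frac C\lambda\Big(n\Big(\frac\lambda{\operatorname{tr}Q}\Big)^{1/4}+D\ell^2\Big).
$$

The last lemma bounds the influence of rows whose residuals are spread over a scale $\sigma$.

**Lemma 3.** Let $O\subset[N]$, $\sigma>0$ and $H\ge1$. Suppose real numbers $\rho_i$ satisfy

$$
\#\{i\in O:|\rho_i|\le s\sigma\}\le H(sN+D\ell)\quad\text{for all }s>0.
$$

Let $B=\{i\in O:|\rho_i|\le\varphi\sigma\}$. For $\lambda>0$, put $s_0=\max\{\varphi,\min(1,\sqrt\lambda/\sigma)\}$. Then for every unit vector $v$,

$$
\sum_{B}\big(1+(u_i\cdot v)^2\big)\le CHD\ell^2,
$$

$$
\sum_{O\setminus B}\frac{|u_i\cdot v|}{\sqrt{\rho_i^2+\lambda}}\le\frac{CHN}\sigma\log^3\frac e{s_0},\qquad
\sum_{O\setminus B}\frac{(u_i\cdot v)^2}{\rho_i^2}\le\frac{CHN\ell^2}{\varphi\sigma^2}.
$$

All three lemmas are proved in Appendix A.

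## 4 The Anneal

Suppose that $n$ rows are fitted exactly by some $b\in\mathbb R^d$. Near $b$, these rows shrink $P$ by a factor of about $D/n$ per step. If the other rows carry the influence of $p$ rows, they leave an error of about $p/n$ times the old posterior standard deviation. This error stays within the new standard deviation when $p/n$ is below $\sqrt{D/n}$. We state the estimate for general $b$, because Section 5 uses it to trap the iteration at a wrong fit.

**Lemma 4 (Contraction).** Let $F$ be a regular block of size $n$ on which $z_i=u_i\cdot b$, and let $O=[N]\setminus F$. Put

$$
h=\theta-b,\qquad E=\tau+|h|^2,\qquad \kappa=E/\lambda\ge1 .
$$

There are absolute constants $c_1,C_1,\kappa_0$ such that the following hold.

(a) $M\succeq c(n/E)I$ and $\tau'\le C_1DE/n$.

(b) If $\|M_O\|\le c_1n/\lambda$ and $|h'|^2\le C_1DE/n$, then $E'\le2C_1DE/n$ and $\kappa'\le\max(\kappa,\kappa_0)$.

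(c) Both hypotheses of (b) hold if $|f_O|\le p/\sqrt\lambda$ and $\|M_O\|\le p/\lambda$ for some $p$ with $p\kappa\le c_1\sqrt{nD}$.

*Proof.* On $F$ we have $1/\alpha_i=u_i^\top Qu_i$, where $Q=P+hh^\top$ has trace $E$. Lemma 2(a) and (4) give (a).

In (b), the bound on $E'$ is immediate. Lemma 2(b) gives

$$
\|M\|\le\lambda^{-1}\big(Cn\kappa^{-1/4}+CD\ell^2+c_1n\big).
$$

Since $D\ell^2/n\le\varphi^{1/3}\ell^2$, for small $c_1$ we obtain

$$
\kappa'=E'\|M\|/D\le C\kappa^{3/4}+\kappa/2 .
$$

This is at most $\max(\kappa,\kappa_0)$ whenever $\kappa_0\ge(2C)^4$.

In (c), $p\le c_1\sqrt{nD}\le c_1n$ gives the first hypothesis. The rows of $F$ have zero residual at $b$, so

$$
Mh'=\sum_{i\in O}\alpha_i(z_i-u_i\cdot b)u_i=f_O+M_Oh.\tag{5}
$$

By (a),

$$
|h'|\le\frac{CE}n\Big(\frac p{\sqrt\lambda}+\frac{p\sqrt E}\lambda\Big)\le\frac{Cp\kappa}n\sqrt E\le Cc_1\sqrt{DE/n}.
$$

For small $c_1$ this is the second hypothesis. ∎

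The initial state is an ordinary least-squares fit. By regularity of the design,

$$
c\varphi\gamma_0\le\lambda_0\le\tau_0\le C\varphi\gamma_0,\qquad |\theta_0|\le4|X^\top x|/N.\tag{6}
$$

We enlarge $\kappa_0$ so that $(\tau_0+|\theta_0|^2)/\lambda_0\le\kappa_0$ whenever $|\theta_0|^2\le\max(16\varphi\gamma_0,\tau_0)$. Iterating the lemma now gives recovery.

**Theorem 1 (Recovery below the threshold).** Fix $S\subset[N]$ with $|S|\le ck_\star$. With probability at least $1-\varphi^D$ the following holds. Let $x$ be any vector that is supported on $S$, or that has at most $ck_\star/\ell$ nonzeros. If $\gamma_0>0$ and $\gamma_0\ge|x|^2/k_\star$, then for all $t\ge0$,

$$
N\gamma_0(c\varphi)^{t+1}\le|\mu_t-x|^2+T\operatorname{tr}\Sigma_t\le N\gamma_0(C\varphi)^{t+1}.
$$

In particular, $\mu_t\to x$.

The condition on $\gamma_0$ holds as soon as $\gamma_0$ is at least the mean square of the nonzero entries.

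*Proof.* Enlarge $S$ if necessary so that $|S|\ge N\varphi^{2/3}$, and apply Lemma 1 to it. Let $O$ be the support of $x$, and put

$$
p=\max_{|v|=1}\sum_{i\in O}\big(1+(u_i\cdot v)^2+(g_i\cdot v)^2\big).
$$

If $O\subset S$, then (R1) for $S$ gives $p\le C|S|$. If $|O|\le ck_\star/\ell$, then (R1) for $[N]$ gives $p\le C(|O|\log(eN/|O|)+D\ell)$. In both cases, a small enough constant in the statement ensures

$$
p\le k_\star\quad\text{and}\quad p\kappa_0\le c_1\sqrt{ND/2}.
$$

Apply Lemma 4 with $b=0$ and $F=[N]\setminus O$. By (6), $|\theta_0|^2\le16p|x|^2/N^2\le16\varphi\gamma_0$. So initially $\kappa\le\kappa_0$ and $E\le C\varphi\gamma_0$. In every state, (4) gives $\alpha_i\le1/\lambda$ and $\alpha_i|\rho_i|\le1/\sqrt\lambda$. Hence $|f_O|\le p/\sqrt\lambda$ and $\|M_O\|\le p/\lambda$.

By induction, $\kappa\le\kappa_0$ at all times and $E_{t+1}\le C\varphi E_t$. With (2), this is the upper bound. For the lower bound, $\|M\|\le CN/\lambda$ gives $\lambda_{t+1}\ge c\varphi\lambda_t$, and $T\operatorname{tr}\Sigma_t\ge N\lambda_t/4$. ∎

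## 5 The Quench

We begin with a heuristic. Let $R=|\theta|/\sqrt\tau$ be the ratio of the error to the posterior standard deviation, and suppose $R$ is large. A row with $z_i=0$ then has weight about $1/|\theta|^2$. A row lying on the current fit has weight about $1/\tau$. If a fraction $\varepsilon$ of the rows lies on the fit, the next error is about $\varepsilon R^2|\theta|$, while the next standard deviation is at most about $\sqrt\varphi\,|\theta|$. So $R$ is mapped to roughly $(\varepsilon/\sqrt\varphi)R^2$ or more. Each step needs fresh rows, but because the growth is superlinear, a summable budget of total size $Ck_\star$ should suffice.

Two obstacles separate this from a proof. The matrix $P$ can become ill conditioned, and the rows placed on later fits also alter the earlier ones.

### 5.1 Amplifying the error

We handle conditioning by tracking a quantity that penalizes it:

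$$
r=|\theta|,\qquad W=\frac{r\sqrt\lambda}\tau,\qquad Y=\frac r{\sqrt\lambda}.
$$

These satisfy $W\le r/\sqrt\tau\le Y$.

**Lemma 5 (Amplification).** There are absolute constants $C_2,C_3\ge1$ with the following property. Let $z$ be supported on a regular block $S$ of size $k=\varepsilon N$, with $\varepsilon\le\varphi^{1/4}$. Let $G\subset S$ be a regular block of size $n$ on which $|\rho_i|\le\sqrt\tau$. If $W\ge C_2k/n$, then with $Z=\min(r^2/\tau,\,N/n)$,

$$
\tau'\le C\varphi\tau Z,\qquad \frac1{\lambda'}\le\frac C{\varphi\lambda}\Big(Y^{-1/2}+\varepsilon(\lambda/\tau)^{1/4}+\varphi\ell^2\Big),\tag{7}
$$

$$
r'\le C_3r,\qquad|\theta'-\theta|\le\frac{CN}{nW}\,r,\tag{8}
$$

$$
W'\ge c\,\frac n{k_\star}\,W\min(W,1/\varphi)^{1/10}.\tag{9}
$$

The values of $z$ on $S\setminus G$ are arbitrary.

*Proof.* Since $W\ge1$, we have $\tau\le r^2$. Off $S$, $1/\alpha_i=u_i^\top(P+\theta\theta^\top)u_i$. Lemma 2(a) gives $M_G\succeq c(n/\tau)I$ and $M_{S^c}\succeq c(N/r^2)I$, which is the first bound in (7). For the second, apply Lemma 2(b) to $S^c$ with $Q=P+\theta\theta^\top$. Apply it also to $S$ with $Q=P$, using $\alpha_i\le1/(u_i^\top Pu_i)$.

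Put $\Delta=\theta'-\theta$. The normal equations in (3) give

$$
\sum_i\alpha_i(\rho_i-u_i\cdot\Delta)(u_i\cdot\Delta)=0.
$$

By (R2), Lemma 3 applies to $O=S^c$ with $\sigma=r$ and $H=C$. Let $B$ be its exceptional set and $U=S^c\setminus B$. Then $|U|\ge N/2$, so $U$ is regular.

On $S\cup B$, the summand is at most $|u_i\cdot\Delta|/\sqrt\lambda-\alpha_i(u_i\cdot\Delta)^2$. Moreover $\sum_{S\cup B}|u_i\cdot\Delta|\le Ck|\Delta|$, because $D\ell^2\le k$. On $U$, the summand equals $\alpha_i(u_i\cdot\theta)(u_i\cdot\theta')-\alpha_i(u_i\cdot\theta')^2$. Therefore

$$
\frac{cn|\Delta|^2}\tau+\sum_U\alpha_i(u_i\cdot\theta')^2\le\frac{Ck|\Delta|}{\sqrt\lambda}+\sum_U\alpha_i|u_i\cdot\theta||u_i\cdot\theta'|.\tag{10}
$$

If $|\Delta|\ge r/2$, then $|\Delta|\sqrt\lambda/\tau\ge C_2k/(2n)$. For large $C_2$, the first term on the right of (10) is then at most half the first term on the left, and can be absorbed.

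*Upper bounds.* On $U$ we have $\alpha_i(u_i\cdot\theta)^2\le1$. So the last sum in (10) is at most $N/2+\frac12\sum_U\alpha_i(u_i\cdot\theta')^2$.

If $r'\ge2r$, absorption gives $\sum_U\alpha_i(u_i\cdot\theta')^2\le N$. The left side is at least $cNr'^2/r^2$ by Lemma 2(a), so $r'\le C_3r$ in all cases.

Applying Young's inequality to the first term on the right of (10) gives, again in all cases,

$$
\frac{n|\Delta|^2}\tau\le C\Big(N+\frac{k^2\tau}{n\lambda}\Big).
$$

Hence $|\Delta|^2/r^2\le C(N/n+k^2/n^2)/W^2$, which completes (8).

*Lower bound.* Let $y=\min(Y,1/\varphi)\ge1$. We claim that

$$
r'\ge\frac{c\,nZ}{N\log^3(ey)}\,r.\tag{11}
$$

If $r'\ge r/2$, this holds because $nZ\le N$. Otherwise $|\Delta|\ge r/2$, and absorption followed by Lemma 3 gives

$$
\frac{cnr^2}\tau\le\sum_U\frac{|u_i\cdot\theta'|}{\sqrt{\rho_i^2+\lambda}}\le\frac{CN\log^3(ey)}r\,r'.
$$

This proves (11).

Since $\varphi\ell^2\le\varepsilon\le\varphi^{1/4}$, (7) gives $\lambda'\ge c\varphi\lambda y^{1/4}$. Combine this with (11) and the bound on $\tau'$. The factor $Z$ cancels, leaving

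$$
W'\ge cW\,\frac n{N\sqrt\varphi}\,\frac{y^{1/8}}{\log^3(ey)}\ge c\,\frac n{k_\star}\,Wy^{1/10}.
$$

As $Y\ge W$, (9) follows. ∎

### 5.2 Building the signal

The signal has three parts. A seed block makes $W$ a large constant. A sequence of blocks, each lying near the fit of one iteration, amplifies it. A final block lies exactly on the fit and traps the iteration. The intermediate blocks are perturbed by the variables $\xi_i$, so that they lose their influence once their iteration has passed. A fixed-point argument makes all these placements consistent with one another.

**Theorem 2 (Failure above the threshold).** Fix $S\subset[N]$ with $|S|\ge Ck_\star$. With probability at least $1-\varphi^D$ the following holds. For every $\gamma_0>0$ and $\eta>0$ there is a vector $x$ supported on $S$, with at most $Ck_\star$ nonzeros and $|x|\le\eta$, such that

$$
\Sigma_t\to0\qquad\text{and}\qquad\mu_t\to\mu_\infty\ne x .
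$$

The limit $\mu_\infty$ has more than $N/2$ nonzeros.

*Proof.* We use three large absolute constants $a,K,\Lambda$, chosen in this order and before $\varphi_0$. Let $J=\lceil\ell^3\rceil$. Choose disjoint blocks $G_0,\dots,G_J\subset S$ of sizes

$$
n_0=\lceil a\Lambda k_\star\rceil,\qquad n_j=\lceil\Lambda k_\star/j^2\rceil\quad(1\le j\le J).
$$

Because $k_\star\ge\varphi^{-1/2}$, we have $\sum_{j\ge1}n_j\le2\Lambda k_\star$. Replace $S$ by the union of the blocks. Its size $k=\varepsilon N$ is at most $(a+3)\Lambda k_\star$, so $\varepsilon\le\varphi^{1/4}$ and $k/n_j\le(a+3)j^2$ for $j\ge1$. Every block has at least $N\varphi^{2/3}$ rows. By Lemma 1 we may assume that the design, $S$ and all the $G_j$ are regular.

**Step 1: a consistent placement.** Fix an integer $t_0\ge1$ and a unit vector $v_0$. The value $\tau_0$ does not depend on $x$. Consider the compact convex set of parameters

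$$
0\le\beta\le\sqrt{\tau_0},\qquad|b_j|\le\beta\quad(1\le j\le J),\qquad0\le s_j\le\beta\quad(1\le j<J),
$$

and put $s_J=0$. The parameters define a signal by

$$
z_i=\begin{cases}\beta\,u_i\cdot v_0,&i\in G_0,\\ u_i\cdot b_j+s_j\xi_i,&i\in G_j,\ j\ge1,\\0,&i\notin S.\end{cases}
$$

Run the iteration on this signal, and define new parameters as follows.

- Let $\hat\beta=\min_{t\le t_0}\sqrt{\tau_t}$.
- Let $\hat b_j$ be the projection of $\theta_{t_0+j}$ onto the centered ball of radius $\hat\beta$.
- Let $\hat s_j=\min(\sqrt{\tau_{t_0+j}},\hat\beta)$ for $j<J$.

All denominators in (3) are positive, so this is a continuous map of the parameter set into itself. By Brouwer's theorem it has a fixed point, which we use from now on. There $\beta>0$. By (R1), (4) and Cauchy–Schwarz, in every state

$$
|x|^2\le Ck\beta^2,\qquad\Big|\sum_{i\in G_j}\alpha_iz_iu_i\Big|\le\frac{Cn_j\beta}\lambda\quad(0\le j\le J).\tag{12}
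$$

**Step 2: before the signal is resolved.** Use Lemma 4 with $b=0$ and $F=S^c$. We claim that $|\theta_t|\le\beta$ and $\kappa\le\kappa_0$ at all times $t\le t_0$.

At $t=0$, (6), (12) and (R1) give $|\theta_0|\le C\varepsilon\beta\le\beta\le\sqrt{\tau_0}$, so the claim holds. Suppose it holds at some $t<t_0$. Lemma 4(a) and (12) give

$$
|\theta_{t+1}|\le C\kappa_0\varepsilon\beta\le\beta\le\sqrt{\tau_{t+1}}.
$$

Also $\|M_S\|\le Ck/\lambda$. Both hypotheses of Lemma 4(b) thus hold, and the claim follows at $t+1$.

Consequently $E_t\le2\tau_t$ and $\tau_{t+1}\le C\varphi\tau_t$ for $t<t_0$. Hence $\beta^2=\tau_{t_0}\le(C\varphi)^{t_0}\tau_0$. By (12), taking $t_0$ large ensures $|x|\le\eta$.

**Step 3: the seed.** At time $t_0$ we have $\tau=\beta^2$, $|\theta|\le\beta$ and $\lambda\ge\beta^2/\kappa_0$. Therefore

$$
c(N/\beta^2)I\preceq M\preceq C(N/\beta^2)I.
$$

On $G_0$, $1/\alpha_i=u_i^\top Qu_i$ for $Q=P+(\beta v_0-\theta)(\beta v_0-\theta)^\top$, and $\operatorname{tr}Q\le5\beta^2$. By Lemma 2(a),

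$$
v_0\cdot\sum_{G_0}\alpha_iz_iu_i=\beta\,v_0^\top M_{G_0}v_0\ge cn_0/\beta .
$$

By (12), the other blocks contribute at most $C\Lambda k_\star/\beta$ in norm. Fix $a$ so that this is at most half of $cn_0/\beta$.

From here on, a subscript $j\ge1$ on a state variable refers to time $t_0+j$. The preceding bounds give

$$
cn_0\beta/N\le r_1\le C\varepsilon\beta,\qquad c\varphi\beta^2\le\lambda_1\le\tau_1\le C\varphi\beta^2.
$$

Thus $W_1\ge c\Lambda$, with $c$ independent of $K$ and $\Lambda$.

**Step 4: amplification.** Choose $K\ge\max(3^{10},C_3^8)$ such that $K^j\ge C_2(a+3)j^2$ for all $j\ge1$. We show that for large $\Lambda$,

$$
W_j\ge K^j\qquad\text{and}\qquad r_j\le\beta/2\qquad(1\le j\le J).\tag{13}
$$

Step 3 covers $j=1$. Whenever (13) holds at $j$, we have $\sqrt{\tau_j}\le r_j\le\beta/2$. The truncations in Step 1 are then inactive, so $b_j=\theta_j$, and $s_j=\sqrt{\tau_j}$ if $j<J$.

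Suppose (13) holds up to some $j<J$. The residuals on $G_j$ are $\sqrt{\tau_j}\,\xi_i$, so Lemma 5 applies with $G=G_j$. Since $K^{j/10}\ge j^2$ and $\varphi^{-1/10}\ge J^2$, (9) gives

$$
W_{j+1}\ge c\Lambda W_j\ge KW_j
$$

once $\Lambda$ is large.

To bound $r_{j+1}$, apply (8) at each index $i\le j$. For $i\le\ell/\log K$, use $r_{i+1}\le C_3r_i$. For larger $i$ we have $W_i\ge1/\varphi$ and $N/n_i\le\varphi^{-2/3}$, so $r_{i+1}\le(1+C\varphi^{1/3})r_i$. Hence

$$
r_{j+1}\le2C_3^{\ell/\log K}r_1\le C\varphi^{-1/8}\varepsilon\beta\le\beta/2 .
$$

This proves (13). From (7) we also record

$$
\tau_{j+1}\le CJ^2\sqrt\varphi\,\tau_j\le\tau_j\qquad(1\le j<J).\tag{14}
$$

**Step 5: the conditioning recovers.** Let $q_j=\tau_j/\lambda_j$, so that $q_1\le C$. By (7),

$$
q_{j+1}\le Cq_j\frac N{n_j}\Big(Y_j^{-1/2}+\varepsilon q_j^{-1/4}+\varphi\ell^2\Big).
$$

This always gives $q_{j+1}\le q_j/\varphi$, so $\log q_{\lceil2\ell\rceil}\le3\ell^2$. For $j\ge2\ell$ we have $Y_j\ge W_j\ge\varphi^{-2}$, and the recursion improves to

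$$
q_{j+1}\le CJ^2q_j^{3/4}+q_j/4\le\tfrac12\max\big\{q_j,(4CJ^2)^4\big\}.
$$

Since $J\ge\ell^3$, it follows that $q_J\le CJ^8$.

**Step 6: the trap.** In this step, $\lesssim$ and $\gtrsim$ hide factors $\ell^C$. The map (3) is equivariant under rescaling $(z,\theta,P)$ to $(sz,s\theta,s^2P)$, so we choose units in which $\tau_J=1$.

Put $b=\theta_J$, $F=G_J$ and $O=[N]\setminus F$. On $F$ we have $z_i=u_i\cdot b$ exactly, and $n=|F|$ satisfies $N\sqrt\varphi\lesssim n\lesssim N\sqrt\varphi$. By (13) and (14),

$$
\varphi^{-2}\le|b|\le\beta/2,\qquad s_j\gtrsim\varphi^{-1/4}\quad(1\le j<J).
$$

Consider any state with $|\theta-b|\le|b|/2$. Both $|\theta|$ and $|\beta v_0-\theta|$ are at least $|b|/2$. On $G_j$ with $1\le j<J$, the residual has the form $s_j(\xi_i+u_i\cdot w)$. Applying (R2) to $S^c,G_0,\dots,G_{J-1}$ gives, for all $\zeta>0$,

$$
\#\{i\in O:|\rho_i|\le\zeta\}\le C\Big(\frac{\zeta N}{|b|}+\sum_{1\le j<J}\frac{\zeta n_j}{s_j}+JD\ell\Big)\lesssim\zeta N\varphi^{3/4}+D\ell .
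$$

So Lemma 3 applies with $\sigma=\varphi^{-3/4}$ and $H\lesssim1$. It yields

$$
|f_O|\lesssim D\big(\lambda^{-1/2}+\varphi^{-1/4}\big),\qquad\|M_O\|\lesssim D\big(\lambda^{-1}+\varphi^{-1/2}\big).\tag{15}
$$

Now use the notation of Lemma 4 for this $b$ and $F$. At index $J$ we have $h=0$ and $E=1$, and $\lambda\gtrsim1$ by Step 5. Lemma 4(a), (5) and (15) give

$$
\tau'\lesssim\sqrt\varphi,\qquad|h'|\le C|f_O|/n\lesssim\varphi^{1/4}.
$$

Also $\|M\|\le Cn/\lambda+\|M_O\|\lesssim N\sqrt\varphi$, so $\lambda'\gtrsim\sqrt\varphi$. Thus at index $J+1$, for an absolute constant $C_4\ge1$,

$$
E\le\ell^{C_4}\sqrt\varphi,\qquad\kappa\le\ell^{C_4}.\tag{16}
$$

These bounds persist. Under (16) we have $|h|\le1\le|b|/2$ and $\lambda\le E\lesssim\sqrt\varphi$. Then (15) gives $|f_O|\le p/\sqrt\lambda$ and $\|M_O\|\le p/\lambda$ with $p\lesssim D$. Hence $p\kappa\lesssim D$, whereas $\sqrt{nD}\gtrsim D\varphi^{-1/4}$. Lemma 4(c) therefore applies, and

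$$
E'\le2C_1DE/n\le E/2,\qquad\kappa'\le\max(\kappa,\kappa_0)\le\ell^{C_4}.
$$

It follows that the fit converges to $b\ne0$ and that $P\to0$. By (2), $\Sigma_t\to0$ and $\mu_t\to x-Xb\ne x$. Letting $s\to0$ in (R2) shows that $Xb$ has at most $C_0D\ell$ zero entries. So the limit has at least $N-k-C_0D\ell>N/2$ nonzeros. ∎

## 6 Application

### 6.1 Measurements and restricted isometry

For $T=1$, the two theorems place the threshold at order $\sqrt{Nd}$, which decreases as measurements are added. The two ends of the range give the following.

**Corollary 1 (More measurements can hurt).** Let $N$ be large and run EM from $\gamma_0=1$. Each of the following holds with probability at least $1-1/N$.

- With $N-\lfloor\varphi_0N\rfloor$ Gaussian measurements, EM recovers every $cN$-sparse vector with entries in $[-1,1]$.
- With $N-1$ Gaussian measurements, EM fails on some $C\sqrt N$-sparse vector with entries in $[-1,1]$.

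Recall that the restricted isometry constant $\delta_s(A)$ is the least $\delta$ such that $\big||Av|^2-|v|^2\big|\le\delta|v|^2$ for all $s$-sparse $v$. A small constant at order $3k$ guarantees that basis pursuit recovers all $k$-sparse vectors (Candès and Tao, 2005). For EM, even an order proportional to $k^2$ can be insufficient.

**Corollary 2 (Restricted isometry does not suffice).** For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For infinitely many $k$, some matrix satisfies $\delta_{\lfloor c_\delta k^2\rfloor}(A)\le\delta$, and yet, for every $\gamma_0$, EM fails on $k$-sparse vectors of arbitrarily small norm.

*Proof.* Take $d=T=1$, and a regular design $X\in\mathbb R^N$ for which Theorem 2 holds. Put $k=\lceil C\sqrt N\rceil$. Let $A$ have orthonormal rows and kernel spanned by $X$. Then $|Av|^2=|v|^2-(X\cdot v)^2/|X|^2$, so (R1) gives

$$
\delta_s(A)\le C\,\frac{s\log(eN/s)+\log N}N .
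$$

This is at most $\delta$ when $s/N$ is below a constant depending on $\delta$ and $N$ is large. ∎

### 6.2 Robust regression

Suppose we observe $y=X\theta^*+x$, where the sparse vector $x$ holds the outliers. Give each observation its own unknown variance and give the coefficients a flat prior. EM then alternates weighted least squares with the variance update in (1), and its estimate at time $t$ is $\theta^*+\theta_t$. SBL is used for robust regression in this way, usually with an additional dense noise term (Jin and Rao, 2010; Mitra et al., 2013).

For outliers in prescribed positions with adversarial values, Theorems 1 and 2 show that the tolerated fraction is of exact order $\sqrt{d/N}$. It vanishes as the sample grows. By comparison, $\ell_1$ regression tolerates any fixed fraction below about $0.239$ once $N/d$ is large (Dwork et al., 2007). Tempering closes this gap up to a constant.

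**Corollary 3 (A constant fraction of outliers).** Let $d\le\varphi_0N$ and take $T=\varphi_0N/d$. With probability at least $1-e^{-cN}$ the following holds for every $\theta^*$ and every $x$ with at most $cN$ nonzeros. If $\gamma_0\ge C|x|^2/N$, the tempered estimate satisfies $|\hat\theta_t-\theta^*|^2\le C\gamma_02^{-t}$.

*Proof.* Apply Theorem 1 with $\varphi=\varphi_0$, for which $k_\star=\sqrt{\varphi_0}\,N$ and the rate $C\varphi_0$ is at most $1/2$. Then use $|\theta_t|^2\le4|\mu_t-x|^2/N$. ∎

## 7 Related Work

Wipf and Rao (2004) characterized the global and local optima of the SBL objective. Wipf and Rao (2005) gave conditions on the magnitudes of the nonzeros under which SBL finds the sparsest solution. They also found that SBL outperforms basis pursuit in the scenario they identified as its worst. Theorem 2 shows that, for EM, the worst-case comparison can go the other way by a factor of order $\sqrt{N/d}$. The reweighted $\ell_1$ implementation of SBL (Wipf and Nagarajan, 2010) can take basis pursuit as its first step. It is a different algorithm, and our failure result does not apply to it.

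Yee and Atchadé (2015) and Yu et al. (2024) analyze the EM iterates for orthogonal designs and for denoising, respectively. Khanna and Murthy (2022) prove support recovery for the marginal likelihood maximizer given many measurement vectors. More recently, Balaji et al. (2026) derive SBL updates through majorization, and Xiao and Slock (2026) study SBL in a large-system limit. We know of no earlier result that determines the recovery threshold of EM in our regime or shows that it decreases with the number of measurements.

The reading of the posterior variance as an automatic smoothing parameter is due to Wipf and Nagarajan (2010), who relate SBL to the annealed reweighting of Chartrand and Yin (2008). The principle behind Theorem 1, that the smoothing must keep pace with the error, is familiar from reweighted least squares with designed schedules (Daubechies et al., 2010; Mukhoty et al., 2019; Peng et al., 2022). Aravkin et al. (2019) constructed examples on which one such schedule fails. In our setting the schedule is generated by the inference itself, and the failure occurs on Gaussian designs at the order where the guarantee ends.

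The sum in Lemma 2(b) is the map that defines Tyler's (1987) scatter estimator. Our use of (R2) follows the small-ball method (Mendelson, 2015).

## 8 Conclusion

Learning one variance per coefficient spares the user from choosing a smoothing schedule, but it does choose one. Each iteration shrinks the posterior standard deviation by a factor of order $\sqrt{Td/N}$, and the fraction of nonzeros that the algorithm can always handle has the same order. For plain EM, extra measurements buy speed at the expense of reliability. Tempering lets the user set this trade directly.

The results concern noiseless data, a diffuse start and $d\le\varphi_0N$. The two bounds match up to absolute constants for a prescribed support, and up to a factor $\log(1/\varphi)$ over all supports at once. The constants are far from optimized. The failing signals are built adversarially, and their limiting error, though nonzero, may be small relative to the signal. We make no claim of failure for randomly drawn amplitudes.

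## Appendix A: Estimates for the Design

### A.1 Proof of Lemma 1

We use two published inequalities.

- **Singular values** (Vershynin, 2018, Theorem 4.6.1). Suppose a $j\times d$ matrix has independent, centered, isotropic rows whose sub-Gaussian norm is bounded by an absolute constant. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt d+t)$ of $\sqrt j$. This applies to the $g_i$, and to the $u_i$ by Theorem 3.4.6 of the same book.
- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $\mathbb P_n$ be the empirical measure of $n$ independent samples from $\mathbb P$. Put $\omega=(\log\Pi(2n)+\log(4/\delta))/n$. With probability at least $1-\delta$, every set $V$ in the class satisfies $\mathbb P_nV-\mathbb PV\le2\sqrt{\omega\,\mathbb P_nV}$. Hence $\mathbb P_nV\le2\,\mathbb PV+4\omega$.

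Fix a block $G$ of size $n$. For (R1), apply the first inequality to each $B\subset G$ of size $j$, with $t^2=2j\log(en/j)+2D\ell$. There are at most $(en/j)^j$ such sets, and $d\le D$. A union bound over $B$ and $j$ gives (R1) except with probability $C\varphi^{2D}$.

For (R2), the sets involved are intersections of two halfspaces in the variable $(u,\xi)\in\mathbb R^{d+1}$. Sauer's lemma gives

$$
\log\Pi(2n)\le Cd\log(N/d)\le CD\ell,
$$

since $y\log(N/y)$ is increasing for $y\le N/e$. We have $\mathbb P(|\xi+u\cdot w|\le s)\le s$. We also have $\mathbb P(|u\cdot v|\le s)\le Cs$. Indeed, for $d\ge3$ the density of $u\cdot v$ is bounded by an absolute constant, and the cases $d=1,2$ are explicit. The second inequality, with $\delta=\varphi^{2D}$, gives (R2).

Apply this to $[N]$ and to the given blocks. Every set of at least $N/2$ rows inherits (R1) and (R2) from $[N]$ with a doubled constant. The bounds on $X^\top X$ follow from the first inequality, except with probability $2e^{-cN}\le\varphi^{2D}$. The total failure probability is at most $C\ell^4\varphi^{2D}\le\varphi^D$, because $D\ge1$. ∎

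### A.2 Proof of Lemma 2

(a) Since $D\ell\le n$, (R1) with $B=G$ gives $\sum_Gu_iu_i^\top\preceq CnI$. This is the first claim.

Take $s=1/(4C_0)$ in (R2). As $C_0D\ell\le n/4$, at least half the rows of $G$ have $|u_i\cdot v|>s$. Hence $\sum_G|u_i\cdot v|\ge cn$ for every unit $v$. By Cauchy–Schwarz,

$$
c^2n^2\le\Big(\sum_G\alpha_i(u_i\cdot v)^2\Big)\Big(\sum_G\frac1{\alpha_i}\Big),
$$

which is the second claim.

(b) Put $s=(\lambda/\operatorname{tr}Q)^{1/3}\le1$ and $B=\{i\in G:u_i^\top Qu_i\le s^2\operatorname{tr}Q\}$. Then

$$
\lambda_{\min}\Big(\sum_Bu_iu_i^\top\Big)\operatorname{tr}Q\le\sum_Bu_i^\top Qu_i\le|B|s^2\operatorname{tr}Q .
$$

So some unit $v$ has $\sum_B(u_i\cdot v)^2\le|B|s^2$, and at least half the rows of $B$ satisfy $|u_i\cdot v|\le2s$. By (R2), $|B|\le C(sn+D\ell)$.

The function $\psi_n(y)=y\log(en/y)$, extended by the value $n$ for $y>n$, is nondecreasing and concave, and it vanishes at $0$. It is therefore subadditive, and (R1) gives

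$$
\Big\|\sum_Bu_iu_i^\top\Big\|\le C\big(sn\log(e/s)+D\ell^2\big).
$$

On $B$ we use $u_i^\top Qu_i\ge\lambda$. The rows outside $B$ contribute at most $Cn/(s^2\operatorname{tr}Q)=Cns/\lambda$. The claim follows from $s\log(e/s)\le Cs^{3/4}$. ∎

### A.3 Proof of Lemma 3

For $s\in[\varphi,1]$, let $m(s)$ be the sum of $1+(u_i\cdot v)^2$ over $\{i\in O:|\rho_i|\le s\sigma\}$. By (R1) for $[N]$ and the concavity of $\psi_N$,

$$
m(s)\le CH\big(sN\log(e/s)+D\ell^2\big)\le CHNs\log^2(e/s).
$$

The last step uses $\varphi\ell^2\le Cs\log^2(e/s)$ for $s\ge\varphi$. Taking $s=\varphi$ gives the first claim.

For the second claim, use $|u_i\cdot v|\le1+(u_i\cdot v)^2$ and split $O\setminus B$ into three kinds of rows.

- **Rows with $|\rho_i|\le s_0\sigma$.** These exist only if $s_0>\varphi$, in which case $\sqrt\lambda\ge s_0\sigma$. They contribute at most $m(s_0)/(s_0\sigma)$.
- **Rows with $s\sigma/2<|\rho_i|\le s\sigma$,** where $s=2^js_0\le1$ and $j\ge1$. Each such shell contributes at most $2m(s)/(s\sigma)$.
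- **The remaining rows.** These have $|\rho_i|>\sigma/2$ and contribute at most $CN/\sigma$.

There are at most $C\log(e/s_0)$ pieces, each contributing at most $CH(N/\sigma)\log^2(e/s_0)$. This proves the second claim.

For the third claim, use the shells $s=2^j\varphi\le1$. Each contributes at most

$$
\frac{4m(s)}{(s\sigma)^2}\le\frac{CHN\ell^2}{s\sigma^2},
$$

and the remaining rows contribute at most $CN/\sigma^2$. Summing the geometric series completes the proof. ∎
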